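# Differentially private estimation of one regression coefficient among many controls

Claude

*Autonomous unpublished manuscript*

## Abstract

Many empirical studies regress an outcome on a treatment and $d$ control variables, and then report only the coefficient of the treatment. Without privacy, $d+O(1/\alpha^2)$ records give accuracy $\alpha$. Under $\varepsilon$-differential privacy, known polynomial-time guarantees require $d/\varepsilon$ records or more, up to logarithms. We show that the price of privacy is additive, and we determine it. For Gaussian data with unknown covariance, our estimator DP-COEF satisfies pure differential privacy, runs in polynomial time, and uses
$$n=d+\tilde O\Big(\frac1{\alpha^2}+\frac1{\alpha\varepsilon}+\min\Big\{\frac1{\varepsilon^2},\Big(\frac d\varepsilon\Big)^{2/3}\Big\}\Big)$$
records. The constant in front of $d$ is one. The first two terms of the overhead are necessary, and they suffice when running time is unrestricted. Under the planted sparse vector conjecture, the third term is necessary in polynomial time, up to a factor $d^{o(1)}$. Both lower bounds also hold for approximate differential privacy.

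## 1 Introduction

A regression often has a single parameter of interest. The other covariates are included to remove confounding, and their coefficients are never published. When the records are sensitive, one would like to pay for privacy only on the number that is released.

**Motivating example:** *A biobank estimates the effect of a drug dose on blood pressure while adjusting for thousands of correlated genetic markers. The cohort is only moderately larger than the number of markers. Many studies share its privacy budget, so each receives a small $\varepsilon$. A method that needs $d/\varepsilon$ patients cannot be used.*

Asi et al. (2025) and Brown et al. (2026) study this single-parameter problem. The classical solution splits the data into at least $1/\varepsilon$ blocks and fits the regression on each, which multiplies $d$ by $1/\varepsilon$. Brown et al. (2026) save a factor $t$ in sample size at a cost of $e^{O(t)}$ in time. They also show that this trade-off is essentially optimal for black-box methods. This leaves open how many records a polynomial-time method needs for regression itself.

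We answer this question with a framework, DP-COEF, that covers two tasks:

① *Residual sum of squares.* We release the minimum loss of a least-squares problem. The error is $\tilde O(1/\varepsilon)$ times the largest influence of a single record (→ Theorem 2).

② *One coefficient.* We release the least-squares coefficient and its standard error. Once $n-d$ exceeds $1/\varepsilon^2$ by logarithmic factors, the private confidence interval is asymptotically the same as the non-private one, however small $n-d$ is relative to $d$ (→ Theorem 3).

*What makes this difficult?* A private estimator must be stable under changes to about $1/\varepsilon$ records. Such a group can jointly control a direction of the nuisance fit even though no member has unusual leverage. Searching over all groups takes exponential time. Private whitening does not help, because releasing a preconditioner costs more than the whole task. We replace the search by a semidefinite relaxation. We then show that the relaxation loses accuracy only where the problem itself becomes computationally hard.

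**Our contributions:** (1) We give a polynomial-time, purely private estimator whose sample overhead is additive. (2) We prove a matching statistical lower bound in the same additive form. (3) We prove a matching computational lower bound, conditional on the planted sparse vector conjecture. Hence, under that conjecture, releasing even one coefficient has a statistical–computational gap.

## 2 Related work

We discuss (i) private regression, (ii) private release of one parameter, and (iii) the tools from robust statistics that we use.

**Private regression:** Polynomial-time estimators of the entire coefficient vector with no polynomial dependence on the condition number were given by Brown et al. (2024), Anderson et al. (2025) and Rubinstein et al. (2026). Their guarantees concern all coefficients, and their sample sizes contain the term $d/(\alpha\varepsilon)$.

**Private release of one parameter:** Subsample-and-aggregate is due to Nissim et al. (2007). The mechanisms of Fang et al. (2022) and Linder et al. (2025) avoid splitting the data but take time $n^{\tilde O(1/\varepsilon)}$. Asi et al. (2025) privately certify local stability, which succeeds for sufficiently large samples. The closest work is Brown et al. (2026), who estimate a coefficient by privately comparing profiled losses. The table omits logarithms and takes constant accuracy.

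| Method | Sample size | Polynomial time |
|---|---|---|
| Nissim et al. (2007) | $d/\varepsilon$ | yes |
| Anderson et al. (2025) | $d^2+d/\varepsilon$ | yes |
| Rubinstein et al. (2026) | $d/\varepsilon$ | yes |
| Brown et al. (2026) | $d/(t\varepsilon)+\mathrm{poly}(1/\varepsilon)$ | if $t=O(\log n)$ |
| **This paper** | $d+1/\varepsilon+\min\{1/\varepsilon^2,(d/\varepsilon)^{2/3}\}$ | yes |

**Tools from robust statistics:** The link between privacy and gross-error sensitivity appears in Dwork & Lei (2009) and Avella-Medina (2021). Schröder et al. (2025) apply it to orthogonal losses with privately trained nuisance functions. Our private median of trimmed losses is the shifted inverse mechanism of Fang et al. (2022), so our exponential-time upper bound is an application of their method. Sum-of-squares relaxations were used for robust regression by Klivans et al. (2018) and for privacy by Hopkins et al. (2023).

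When $1/\varepsilon$ is large, we need to certify sparse singular values. Diakonikolas et al. (2024) do this in polynomial time while losing an arbitrarily small power of $d$. We prove the version with logarithmic loss that our relaxation requires. Deriving computational hardness of privacy from hardness of robustness is due to Georgiev & Hopkins (2022). Diakonikolas et al. (2024) and Adil et al. (2026) apply that argument to vector-valued targets.

**Research gap:** We know of no polynomial-time method for one coefficient that improves on $d/\varepsilon$ by more than logarithmic factors, and of no lower bound that says how much improvement is possible.

## 3 Problem formulation

**Notation:** The letters $c,C$ denote positive universal constants that may change between occurrences. For matrices, $\|\cdot\|$ is the operator norm. The notation $\tilde O$ hides powers of $\log(dR/(\alpha\varepsilon))$, with $R$ defined next.

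**Setting:** We observe $n$ independent records $(Y_i,A_i,W_i)\sim N(0,\Sigma)$, with outcome $Y_i\in\mathbb R$, treatment $A_i\in\mathbb R$ and controls $W_i\in\mathbb R^d$. The covariance is unknown, apart from a bound $R^{-1}I\preceq\Sigma\preceq RI$ with $R\ge2$. We stack the records into $Y,A\in\mathbb R^n$ and $W\in\mathbb R^{n\times d}$, and write
$$m=n-d,\qquad \ell=\log(nR),\qquad \Psi(k)=k+\min\{k^2,(dk)^{2/3}\}.$$

**Estimand:** The target is the coefficient $\theta$ in $\mathbb E[Y_i\mid A_i,W_i]=\theta A_i+\langle\nu,W_i\rangle$. Let $\sigma^2=\mathrm{Var}(Y_i\mid A_i,W_i)$ and $\tau^2=\mathrm{Var}(A_i\mid W_i)$. We measure errors in units of $\omega=\sigma/\tau$, since least squares has standard error about $\omega/\sqrt m$. The bound on $\Sigma$ gives $\sigma^2,\tau^2,\omega\in[1/R,R]$ and $|\theta|\le R$.

### 3.1 The orthogonal loss

Let $P$ be the projection onto the orthogonal complement of the column span of $W$. It is a uniformly random projection of rank $m$. For any response $y\in\mathbb R^n$, define
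$$V(y)=\min_b\|y-Wb\|^2=\|Py\|^2,\qquad \gamma(y)=\frac nm\|Py\|_\infty^2 .$$
Deleting record $i$ lowers $V(y)$ by $(Py)_i^2/P_{ii}$, and $P_{ii}\approx m/n$. Thus $\gamma(y)$ is the empirical gross-error sensitivity of $V$. Note that $\gamma(y)\ge V(y)/m$.

Put $H=V(A)$. The least-squares coefficient is $\hat\theta=\langle PA,PY\rangle/H$. With $\hat\omega^2=V(Y-\hat\theta A)/H$, we have
$$V(Y-tA)=H\big(\hat\omega^2+(t-\hat\theta)^2\big).\tag{1}$$
This residual-on-residual loss is Neyman-orthogonal (Chernozhukov et al., 2018). Because it is quadratic in $t$, a few of its values determine $\hat\theta$.

### 3.2 Differential privacy

Two datasets are *neighbors* if they differ in one record.

**Definition 1.** A mechanism $\mathcal A$ is $(\varepsilon,\delta)$-differentially private (DP) if $\Pr(\mathcal A(D)\in E)\le e^\varepsilon\Pr(\mathcal A(D')\in E)+\delta$ for all neighbors $D,D'$ and all events $E$. It is $\varepsilon$-DP if $\delta=0$.

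Privacy must hold for all datasets, Gaussian or not. We use two standard properties (Dwork & Roth, 2014). First, budgets add under adaptive composition. Second, if $D$ and $D'$ differ in at most $1/\varepsilon$ records, then
$$\Pr(\mathcal A(D)\in E)\le e\,\big(\Pr(\mathcal A(D')\in E)+\delta/\varepsilon\big).\tag{2}$$

### 3.3 Problem statement

Let $\alpha,\varepsilon\in(0,1]$. An estimator $\tilde\theta$ is *$(\alpha,\beta)$-accurate* if $\Pr(|\tilde\theta-\theta|\le\alpha\omega)\ge1-\beta$ for every allowed $\Sigma$. We seek the smallest overhead $m=n-d$ that permits a private accurate estimator, both with and without a polynomial bound on running time.

Polynomial time means polynomial in $n$, $1/\varepsilon$, $\log R$ and the input length. As usual, we idealize scalar arithmetic and sampling from explicit distributions. We do not assume that semidefinite programs can be solved exactly.

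## 4 Our framework: DP-COEF

**Overview:** DP-COEF releases only values of the loss $V$. The nuisance coefficients are minimized out and never privatized. Section 4.1 solves task ①. Section 4.2 solves task ② with logarithmically many calls to that solution.

### 4.1 DP-COEF for the residual sum of squares

Fix a response $y$ and let $z_i=(y_i,W_i)\in\mathbb R^{d+1}$. The trimmed loss is
$$L_k^*=\min_{|S|\le k}\ \min_b\sum_{i\notin S}(y_i-\langle W_i,b\rangle)^2 .$$

To relax it, put $\Lambda=(nR)^{10}$. Let $\mathcal M_k$ be the set of positive semidefinite block matrices $M=(M_{ij})_{i,j=0}^n$, with blocks of size $(d+1)\times(d+1)$, such that for all $i,j\in\{0,\dots,n\}$,
$$M_{ij}=M_{ij}^\top\succeq0,\qquad M_{0i}=M_{ii},\qquad \sum_{j=1}^nM_{ij}\preceq kM_{ii},\qquad (M_{00})_{11}=1,\qquad \operatorname{tr}M_{00}\le\Lambda.\tag{3}$$
The intended solution is $M_{ij}=s_is_j\,\xi\xi^\top$, where $\xi=(1,-b)$, $s_0=1$, and $s_i$ indicates that record $i$ is deleted. Define
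$$J(M)=\sum_{i=1}^nz_i^\top(M_{00}-M_{ii})z_i,\qquad L_k=\min_{M\in\mathcal M_k}J(M).$$
The feasible set does not depend on the data. This gives the property needed for privacy.

**Lemma 1 (Interleaving).** *For all neighbors $D,D'$, we have $L_{k+1}(D)\le L_k(D')$ and $L^*_{k+1}(D)\le L^*_k(D')$.*

*Proof.* See Supplement B.1. ∎

For accuracy, we show that in the relaxation $k$ deletions do little more than $k$ times the damage of one.

**Theorem 1 (Accuracy of the relaxation).** *Let $k\ge2$ and $m\ge C\,\Psi(k\log n)$. With probability at least $1-Cn^{-2}$ over $W$,*
$$L_k\ge V(y)-4k\gamma(y)\qquad\text{for all }y\in\mathbb R^n .$$
*The same conclusion holds for $L_k^*$ if $m\ge Ck\log n$.*

*Proof.* See Supplement B.2. For small $k$, we use that the off-diagonal entries of $P$ are small. For large $k$, we bound the share of the design that $k$ records can carry. ∎

**Algorithm 1 (private loss, budget $\varepsilon$).** Let $\mathcal G$ be the set of integer powers of $1+1/n$ in $[\Lambda^{-2},\Lambda^2]$. Set $K=\lceil\frac2\varepsilon\log(|\mathcal G|n^2R^2)\rceil$ and $\eta=1/(n\Lambda)$.

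1. For $k=2,\dots,2K+1$, compute $L_k$ deterministically to within $\eta$, and subtract $2k\eta$.
2. Round each result down to $\mathcal G$, using $\min\mathcal G$ if it lies below the grid. Call the rounded values $u_k$.
3. For $g\in\mathcal G$, let $s(g)=\max\big(\#\{k:u_k>g\},\ \#\{k:u_k<g\}\big)$.
4. Output $\tilde V(y)=g$ with probability proportional to $e^{-\varepsilon s(g)/2}$.

Call $y$ *admissible* if $V(y)\in[1/\Lambda,\Lambda]$ and its least-squares coefficient $\hat b$ on $W$ satisfies $1+\|\hat b\|^2\le\Lambda$.

**Theorem 2 (DP-COEF for the loss).** *Algorithm 1 is $\varepsilon$-DP and runs in polynomial time. Let $m\ge C\,\Psi(\ell^2/\varepsilon)$. With probability at least $1-Cn^{-2}$ over $W$, the following holds for every admissible $y$: with probability at least $1-(nR)^{-2}$ over the coins of the algorithm,*
$$0\le V(y)-\tilde V(y)\le C\,\gamma(y)\,\ell/\varepsilon .$$
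*If $L_k^*$ replaces $L_k$, the algorithm remains $\varepsilon$-DP, and the same accuracy holds for $m\ge C\ell^2/\varepsilon$.*

*Proof.* See Supplement B.3. ∎

### 4.2 DP-COEF for one coefficient

By (1), one Newton step with exact finite differences would land on $\hat\theta$. With private values of the loss, each step contracts the error.

**Algorithm 2 (private coefficient, budget $\varepsilon$).** Set $t=0$ and $T=\lceil\log_2R\rceil+1$. Run $T$ rounds with budget $\varepsilon/(2T)$ each, followed by two rounds with budget $\varepsilon/4$ each. Each round divides its budget equally among four calls to Algorithm 1 and computes
$$\tilde H=\tilde V(A),\qquad h=\sqrt{\frac{\tilde V(Y-tA)}{\tilde H}},\qquad t\leftarrow t-\frac{\tilde V(Y-(t+h)A)-\tilde V(Y-(t-h)A)}{4h\tilde H}.$$
Output the final values $\tilde\theta=t$ and $\tilde\omega=h$.

**Theorem 3 (DP-COEF for the coefficient).** *Algorithm 2 is $\varepsilon$-DP and runs in polynomial time. If $m\ge C\,\Psi(\ell^3/\varepsilon)$, then with probability at least $1-1/n$,*
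$$\frac{|\tilde\theta-\hat\theta|}{\omega}+\Big|\frac{\tilde\omega}{\hat\omega}-1\Big|\le\frac{C\ell^2}{m\varepsilon}\qquad\text{and}\qquad\frac{|\hat\theta-\theta|}{\omega}\le C\sqrt{\frac{\log n}{m}} .$$
*If $L_k^*$ replaces $L_k$, the algorithm remains $\varepsilon$-DP, and the same bounds hold for $m\ge C\ell^3/\varepsilon$.*

*Proof.* See Supplement B.4. ∎

**Corollary 1 (Sample size).** *An $\varepsilon$-DP, $(\alpha,1/n)$-accurate estimator exists with*
$$n=d+\tilde O\Big(\frac1{\alpha^2}+\frac1{\alpha\varepsilon}\Big),$$
*and a polynomial-time one exists with*
$$n=d+\tilde O\Big(\frac1{\alpha^2}+\frac1{\alpha\varepsilon}+\min\Big\{\frac1{\varepsilon^2},\Big(\frac d\varepsilon\Big)^{2/3}\Big\}\Big).$$

*Proof.* Choose $m$ so that Theorem 3 applies and both of its bounds are at most $\alpha/2$. ∎

**Corollary 2 (Confidence intervals).** *If $m\varepsilon^2/\ell^6\to\infty$, then $\sqrt m\,(\tilde\theta-\theta)/\tilde\omega$ converges in law to $N(0,1)$, uniformly in $\Sigma$. This allows $d/n\to1$.*

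*Proof.* The statistic $\sqrt{m-1}\,(\hat\theta-\theta)/\hat\omega$ has Student's distribution with $m-1$ degrees of freedom. Theorem 3 gives $\sqrt m\,|\tilde\theta-\hat\theta|/\omega\to0$ and $\tilde\omega/\hat\omega\to1$ in probability, and $\hat\omega/\omega\to1$ by the law of large numbers. ∎

## 5 Lower bounds

### 5.1 Statistical lower bound

The usual coupling argument gives $n\ge c/(\alpha\varepsilon)$, which says nothing when $d$ is larger than this. We show that the cost comes on top of $d$.

**Theorem 4.** *Let $d\ge C$, $R\ge d^6$ and $\delta\le\varepsilon/10$. Every $(\varepsilon,\delta)$-DP, $(\alpha,0.1)$-accurate estimator requires*
$$n\ge d+c\Big(\frac1{\alpha^2}+\frac1{\alpha\varepsilon}\Big).$$

*Proof.* See Supplement B.5. Under a diffuse prior on $\nu$, we move $\theta$ by $3\alpha$ while changing only $O(\alpha m)$ outcomes. ∎

### 5.2 Computational lower bound

Our assumption says that a moderately sparse vector can be hidden in a random subspace.

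**Conjecture 1 (Planted sparse vector).** *Fix $\kappa_1,\kappa_2>0$. Consider any sequence with $N\to\infty$, $r\le N/2$ and $N^{3/2+\kappa_1}/r\le k\le N$. No randomized polynomial-time test, even with the parameters as advice, has both of the following properties on an $r$-dimensional subspace $E\subset\mathbb R^N$.*

- *It accepts with probability at least $0.9$ when $E$ is uniformly random.*
- *For every unit vector $\zeta$ within distance $N^{-\kappa_2}$ of a $k$-sparse vector, it rejects with probability at least $0.9$ when $E$ is uniformly random among the subspaces containing $\zeta$.*

The threshold $k\approx N^{3/2}/r$ is the standard one, and low-degree lower bounds support it (Mao & Wein, 2021; Chen & d'Orsi, 2022; Diakonikolas et al., 2024). Our formulation follows from the usual average-case versions, since the test must work for every $\zeta$. For the same reason, lattice algorithms for vectors with discrete entries (Zadik et al., 2022) do not contradict it.

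**Theorem 5.** *Assume Conjecture 1. There is a universal $\alpha_0>0$ with the following property. Fix $\kappa>0$, and consider any sequence with $d\to\infty$, $R=d^6$, $\delta\le\varepsilon/100$ and*
$$n\le d+d^{-\kappa}\min\Big\{\frac1{\varepsilon^2},\Big(\frac d\varepsilon\Big)^{2/3}\Big\}.$$
*Along this sequence, no polynomial-time $(\varepsilon,\delta)$-DP estimator is $(\alpha_0,1/n)$-accurate.*

*Proof.* See Supplement B.6. We turn the subspace into a dataset. A planted vector places that dataset within $1/\varepsilon$ records of a sample with $\theta\ne0$. A padding step in the orthogonal complement handles the range $n<2d$. ∎

**Takeaways:** *At small constant accuracy, the statistical overhead is about $1/\varepsilon$. Under Conjecture 1, the polynomial-time overhead is about $1/\varepsilon^2$ for $1/\varepsilon\le\sqrt d$, about $(d/\varepsilon)^{2/3}$ for $\sqrt d\le1/\varepsilon\le d^2$, and about $1/\varepsilon$ beyond that.*

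## 6 Discussion

**Applicability:** Privacy holds for arbitrary data, while our sample sizes are proved for Gaussian data. They depend polylogarithmically on $R$, whereas some methods for approximate DP need no range bound. The semidefinite programs have polynomial size but are large, and we do not claim that they are practical.

**Extension to several coefficients:** To release $q$ coefficients, run Algorithm 2 for each with budget $\varepsilon/q$, treating the other covariates as controls. An overhead of $\tilde O(1/\alpha^2+q^2/\varepsilon^2)$ then gives accuracy $\alpha$ for each. We do not claim that the dependence on $q$ is optimal.

**Conclusion:** The statistical overhead for one private coefficient is determined up to logarithms. The polynomial-time overhead, at failure probability $1/n$, is determined up to logarithms and a factor $d^{o(1)}$, conditional on Conjecture 1. In both cases, the overhead never needs to exceed $\tilde O(1/\alpha^2+1/\varepsilon^2)$.

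## A Supporting lemmas

**Lemma 2 (Gaussian facts).** *Let $G$ be a standard Gaussian $N\times j$ matrix with $N\ge j$.*

*(a) With probability at least $1-2e^{-t^2/2}$, all singular values of $G$ are within $\sqrt j+t$ of $\sqrt N$ (Davidson & Szarek, 2001).*

*(b) The least singular value satisfies $\Pr(s_{\min}(G)\le t)\le Ct\sqrt j$ (Edelman, 1988, applied to a square submatrix).*

*(c) For a fixed unit vector $x$ and $0<t<1$, we have $\Pr(|\frac nm x^\top Px-1|>t)\le2e^{-cmt^2}$ (Dasgupta & Gupta, 2003).*

*(d) The total variation distance between $N(\mu,\Omega^{-1})$ and $N(\mu+x,\Omega^{-1})$ is at most $\frac12\sqrt{x^\top\Omega x}$ (Pinsker's inequality).*

**Lemma 3 (Matrix Chernoff bound; Tropp, 2012).** *Let $X_i$ be independent positive semidefinite $j\times j$ matrices with $\|\sum_i\mathbb EX_i\|\le\mu$, and let $b>0$. With probability at least $1-\beta$,*
$$\Big\|\sum_iX_i\mathbf 1\{\|X_i\|\le b\}\Big\|\le e^2\mu+b\log(j/\beta).$$

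This is the tail bound $j(e\mu/t)^{t/b}$, applied to the truncated summands.

Write $\mathcal W_j(N)$ for the Wishart law of $G^\top G$, with $G$ as in Lemma 2.

**Lemma 4 (Wishart facts).**

*(a) If $U$ is a uniform $N\times j$ orthonormal frame and $S\sim\mathcal W_j(N)$ is independent of it, then $US^{1/2}$ is standard Gaussian.*

*(b) Let $\lambda^2\sim\chi^2_{N-j+1}$, $g\sim N(0,I_{j-1})$ and $S_1\sim\mathcal W_{j-1}(N)$ be independent. Then $F=\begin{pmatrix}\lambda&g^\top\\0&S_1^{1/2}\end{pmatrix}$ satisfies $FF^\top\sim\mathcal W_j(N)$.*

*(c) For $j<N$, the density of $\mathcal W_j(N)$ with respect to $\mathcal W_j(N-1)$ has second moment at most $N/(N-j)$.*

*Proof.* Parts (a) and (b) are the polar and Bartlett decompositions (Muirhead, 1982). In (c), the density is proportional to $(\det S)^{1/2}$. Under $\mathcal W_j(N-1)$, the determinant is a product of independent $\chi^2_i$ variables, for $i=N-j,\dots,N-1$. Since $\mathbb E\chi_i\ge i/\sqrt{i+1}$, the second moment is
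$$\prod_i\frac{i}{(\mathbb E\chi_i)^2}\le\prod_i\frac{i+1}{i}=\frac N{N-j}.\qquad∎$$

**Lemma 5.** *Let $g_1,\dots,g_n\sim N(0,I_d)$ be independent, with $n\ge d$, and put $Q_i=g_ig_i^\top-I$. Let $B$ be the symmetric block matrix with $B_{ii}=0$ and $B_{ij}=Q_jQ_i$ for $i\ne j$. With probability at least $1-Cn^{-2}$,*
$$\|B\|\le C(n+d\sqrt n\log n).$$

The order of the factors in $B_{ij}$ matters. With blocks $Q_iQ_j$, the norm would be of order $nd$.

*Proof.* Put $\bar d=d+\log n$. By Lemma 2(a) and Gaussian tail bounds, with probability $1-Cn^{-2}$,
$$\max_i\|g_i\|^2\le C\bar d,\qquad\max_{i\ne j}\langle g_i,g_j\rangle^2\le C\bar d\log n,\qquad\Big\|\sum_ig_ig_i^\top\Big\|\le Cn.\tag{4}$$
For every fixed matrix $F$, we have
$$\mathbb E\langle Q_i,F\rangle^2\le2\|F\|_{\mathrm F}^2.\tag{5}$$
Let $\Gamma=(\operatorname{tr}Q_iQ_j)_{i,j}$. Its norm equals that of $\sum_i\operatorname{vec}(Q_i)\operatorname{vec}(Q_i)^\top$. On (4), we have $\|Q_i\|_{\mathrm F}^2\le C\bar d^2$. Hence Lemma 3 and (5) give $\|\Gamma\|\le C(n+\bar d^2\log n)$ with probability $1-Cn^{-2}$.

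*Decoupling.* Label the indices by distinct nonzero vectors of $\mathbb F_2^t$, where $2^t\le2n$. Each $a\in\mathbb F_2^t$ splits them into the set $\mathcal I$ of labels orthogonal to $a$ and its complement $\mathcal J$. Distinct labels are linearly independent, so each ordered pair $i\ne j$ lies in $\mathcal I\times\mathcal J$ for exactly a quarter of the splits. Therefore $\|B\|\le4\max_a\|B_{\mathcal I\mathcal J}\|$.

*One split.* Condition on $(g_j)_{j\in\mathcal J}$. The block rows $B_i=(Q_jQ_i)_{j\in\mathcal J}$, for $i\in\mathcal I$, are then independent. Let $x=(x_j)_{j\in\mathcal J}$, and let $e_1,\dots,e_d$ be the standard basis. By (5),
$$\mathbb E\|B_ix\|^2=\sum_{s=1}^d\mathbb E\Big\langle Q_i,\sum_jQ_je_sx_j^\top\Big\rangle^2\le2\sum_{j,j'}\operatorname{tr}(Q_jQ_{j'})\langle x_j,x_{j'}\rangle\le2\|\Gamma_{\mathcal J\mathcal J}\|\,\|x\|^2 .$$
On (4), every unit vector $u\in\mathbb R^d$ satisfies
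$$\|B_i^\top u\|^2=\sum_j\|Q_iQ_ju\|^2\le2\sum_j\langle g_j,u\rangle^2\|Q_ig_j\|^2+2n\|Q_i\|^2\le Cn\bar d^2\log n .$$
Apply Lemma 3 to the matrices $B_i^\top B_i$, with $b=Cn\bar d^2\log n$ and $\beta=n^{-3}$. The truncation has no effect on (4). A union bound over the splits gives
$$\max_a\|B_{\mathcal I\mathcal J}\|^2\le Cn\|\Gamma\|+Cn\bar d^2\log^2n\le C(n^2+nd^2\log^2n).\qquad∎$$

## B Proofs

### B.1 Proof of Lemma 1

Suppose the datasets differ in record $l$. For $L^*$, add $l$ to the deleted set.

For $L$, let $M\in\mathcal M_k$ be optimal for $D'$. Define $M'_{ij}=M_{\phi(i)\phi(j)}$, where $\phi(l)=0$ and $\phi(i)=i$ otherwise. Then $M'$ is positive semidefinite, and
$$\sum_{j=1}^nM'_{ij}=\sum_{j\ge1,\,j\ne l}M_{\phi(i)j}+M_{\phi(i)0}\preceq(k+1)M'_{ii}.$$
The other constraints in (3) are inherited, so $M'\in\mathcal M_{k+1}$.

Term $l$ of $J(M')$ on $D$ is zero, and the other terms equal those of $J(M)$ on $D'$. Term $l$ of the latter is nonnegative, because $M_{00}-M_{ll}=M_{00}-M_{0l}-M_{l0}+M_{ll}\succeq0$. ∎

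### B.2 Proof of Theorem 1

Write $r=Py$, $V=V(y)$ and $\gamma=\gamma(y)$. All events below depend on $W$ only.

**The exact problem.** We pass to the residual space, as in Candès & Tao (2005). Deleting a record is equivalent to changing its response freely, so
$$L_k^*=\min_{x\ k\text{-sparse}}\|r-Px\|^2 .$$
Let $m\ge Ck\log n$. Apply Lemma 2(c) with $t=1/4$ to a $1/4$-net of the unit sphere on each support of size $k$. These nets have at most $(9n)^k$ points in total. With probability $1-n^{-2}$, we obtain $\|\frac nmP_{SS}-I\|\le\frac12$ for all $|S|\le k$. Hence, for every $k$-sparse $x$,
$$\|r-Px\|^2\ge V-2\sqrt k\,\|r\|_\infty\|x\|+\frac m{4n}\|x\|^2\ge V-4k\gamma.\tag{6}$$

**The relaxation.** Fix $M\in\mathcal M_k$. Since $M\succeq0$, there are auxiliary random vectors $\xi_0,\dots,\xi_n$ with $M_{ij}=\mathbb E\,\xi_i\xi_j^\top$. In the rest of this proof, expectations refer only to these vectors. Write $\xi_i=(a_i,-b_i)$ with $a_i\in\mathbb R$. By (3), we have $\mathbb Ea_0^2=1$ and $\sum_{i\ge1}\mathbb Ea_i^2\le k$.

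**Case 1: $(k\log n)^2\le d$.** The assumption on $m$ gives $m\ge Ck^2\log^2n$. Apply Lemma 2(c) to the standard basis vectors $e_i$ and to $(e_i\pm e_j)/\sqrt2$. With probability $1-n^{-2}$,
$$\min_iP_{ii}\ge\frac m{2n},\qquad\max_{i\ne j}|P_{ij}|\le\frac{C\sqrt{m\log n}}n\le\frac m{4kn}.$$

Define $f,x\in\mathbb R^n$ by $f_i=\langle z_i,\xi_0\rangle$ and $x_i=\langle z_i,\xi_i\rangle$. Then $J(M)=\mathbb E\|f-x\|^2$ and $Pf=a_0r$. Therefore
$$J(M)\ge\mathbb E\|a_0r-Px\|^2=V-2\sum_ir_i\,\mathbb E[a_0x_i]+\mathbb E[x^\top Px].$$
Since $M_{0i}=M_{ii}$, we have $\mathbb E[a_0x_i]=\mathbb E[a_ix_i]$. By Cauchy–Schwarz,
$$\Big|\sum_ir_i\,\mathbb E[a_0x_i]\Big|\le\sqrt k\,\|r\|_\infty\big(\mathbb E\|x\|^2\big)^{1/2}.$$
Since $M_{ij}=M_{ji}\succeq0$,
$$\sum_{i\ne j}|\mathbb E\,x_ix_j|=\sum_{i\ne j}|z_i^\top M_{ij}z_j|\le\sum_{i\ne j}z_i^\top M_{ij}z_i\le k\,\mathbb E\|x\|^2 .$$
Thus $\mathbb E[x^\top Px]\ge\frac m{4n}\mathbb E\|x\|^2$. Minimizing over $\mathbb E\|x\|^2$ as in (6) gives $J(M)\ge V-4k\gamma$.

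**Case 2: $(k\log n)^2>d$.** Now $(dk\log n)^{2/3}\ge d$, so the assumption on $m$ gives
$$n\ge C\big(d+k\log n+(dk\log n)^{2/3}\big).\tag{7}$$
Let $\Sigma_W$ be the covariance of $W_i$, and let $\hat b$ be the least-squares coefficient of $y$ on $W$. Put
$$g_i=\Sigma_W^{-1/2}W_i,\qquad v_j=\Sigma_W^{1/2}(b_j-a_j\hat b),\qquad N_0=\mathbb E\|v_0\|^2,\qquad S=\sum_{i\ge1}\mathbb E\langle g_i,v_i\rangle^2 .$$
Then $\langle z_i,\xi_j\rangle=a_jr_i-\langle g_i,v_j\rangle$. With probability $1-Cn^{-2}$, Lemma 5 holds, $\sum_ig_ig_i^\top\succeq\frac n2I$, and $\varrho:=\max_i\|g_i\|^2\le C(d+\log n)$.

The orthogonality relation $\sum_ir_ig_i=0$ removes the cross term in the full loss. Hence
$$J(M)=\sum_i\mathbb E\langle z_i,\xi_0\rangle^2-\sum_i\mathbb E\langle z_i,\xi_i\rangle^2\ge V+\frac n2N_0-2k\|r\|_\infty^2-2S.\tag{8}$$
It remains to prove $S\le nN_0/4$.

Each $v_j$ is the same linear image of $\xi_j$. So the matrices $\mathbb E\,v_iv_j^\top$ are symmetric, $\mathbb E\,v_0v_i^\top=\mathbb E\,v_iv_i^\top$, and $\sum_{i\ge1}\mathbb E\|v_i\|^2\le kN_0$. Let $Q_i=g_ig_i^\top-I$ and $U=\mathbb E\|\sum_iQ_iv_i\|^2$. Then
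$$S=\sum_{i\ge1}\mathbb E\|v_i\|^2+\mathbb E\Big\langle v_0,\sum_iQ_iv_i\Big\rangle\le kN_0+\sqrt{N_0U}.$$

Since $Q_i^2\preceq\varrho\,g_ig_i^\top+I$, the diagonal terms of $U$ sum to at most $\varrho S+kN_0$. In the off-diagonal terms, the symmetry of $\mathbb E\,v_iv_j^\top$ lets us transpose the middle matrix:
$$\sum_{i\ne j}\mathbb E\,v_i^\top Q_iQ_jv_j=\sum_{i\ne j}\mathbb E\,v_i^\top Q_jQ_iv_j\le\|B\|\,kN_0 .$$
Combining these bounds,
$$S\le kN_0+\sqrt{\varrho N_0S}+N_0\sqrt{k(1+\|B\|)}.$$
Now use $\sqrt{\varrho N_0S}\le(S+\varrho N_0)/2$ to get
$$S\le\Big(2k+\varrho+2\sqrt{k(1+\|B\|)}\Big)N_0 .$$
By Lemma 5 and (7), the bracket is at most $n/4$. Then (8) gives $J(M)\ge V-2k\gamma$. ∎

### B.3 Proof of Theorem 2

**Running time.** The set $\mathcal M_k$ is bounded, since $M_{ii}\preceq M_{00}$ and $\operatorname{tr}M_{00}\le\Lambda$. Consider the point with $M_{00}=I$, $M_{0i}=M_{ii}=I/(2n)$ and $M_{ij}=I/(4n^2)$ for distinct $i,j\ge1$. It is the moment matrix of independent Bernoulli variables, tensored with $I$. For $k\ge2$, it satisfies the equalities in (3), and it satisfies every inequality with slack at least $1/\mathrm{poly}(n)$. So $\mathcal M_k$ has explicit inner and outer balls in its affine hull. The ellipsoid method therefore computes $L_k$ to within $\eta$ in deterministic polynomial time (Grötschel et al., 1988). Finally, $|\mathcal G|\le Cn\ell$ and $K\le C\ell/\varepsilon$.

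**Privacy.** Let $\bar L_k$ be the result of step 1. For neighbors $D,D'$, Lemma 1 gives
$$\bar L_{k+1}(D)\le L_{k+1}(D)-(2k+1)\eta\le L_k(D')-(2k+1)\eta\le\bar L_k(D').$$
Rounding is monotone, so $u_{k+1}(D)\le u_k(D')$. The same holds with the datasets exchanged. Each of the two counts in $s(g)$ therefore changes by at most one. Step 4 is the exponential mechanism with a score of sensitivity one, which is $\varepsilon$-DP (McSherry & Talwar, 2007).

**Accuracy.** A median of the $2K$ values $u_k$ has score at most $K$. Every grid point outside $[\min_ku_k,\max_ku_k]$ has score $2K$. So the output leaves this interval with probability at most $|\mathcal G|e^{-\varepsilon K/2}\le(nR)^{-2}$.

For admissible $y$, take $M_{00}=(1,-\hat b)(1,-\hat b)^\top$ and set all other blocks to zero. This point is feasible, so $L_k\le V$ and $u_k\le V$. Since $L_k$ decreases in $k$, Theorem 1 at level $2K+1$ gives $L_k\ge V-4(2K+1)\gamma$ for all $k$ used. Step 1 loses at most $3k\eta$, and rounding loses at most $V/n$. Since $\eta\le V/n\le\gamma$, every $u_k$ lies in $[V-CK\gamma,V]$.

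The arguments for privacy and accuracy apply unchanged to $L_k^*$. ∎

### B.4 Proof of Theorem 3

In each call, $t$ and $h$ depend only on earlier outputs, and row $i$ of the input depends only on record $i$. Privacy follows by composition, and the running time follows from Theorem 2.

**A good event.** Write $A=W\pi+\tau x_1$ and $Y=\theta A+W\nu+\sigma x_2$, where $x_1,x_2$ are independent standard Gaussian vectors, independent of $W$. Let $G=P[x_1,x_2]$. Given $W$, the matrix $G$ has the singular values of a standard Gaussian $m\times2$ matrix, and its row $i$ has law $N(0,P_{ii}I_2)$. By Lemma 2, the following hold with probability $1-Cn^{-2}$:

- The squared singular values of $G$ lie in $[m/2,2m]$.
- Each row of $G$ has squared norm at most $C(m/n)\log n$.
- We have $\|A\|^2,\|Y\|^2\le4nR$ and $s_{\min}(W)\ge n^{-3}R^{-1/2}$.

For every $y$ in the span of $A$ and $Y$, the vector $Py$ lies in the column span of $G$. Hence, simultaneously for all such $y$,
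$$\gamma(y)\le C\,V(y)\,\frac{\log n}m.\tag{9}$$
Moreover, both $H/\tau^2$ and $V(Y-tA)/(\sigma^2+\tau^2(t-\theta)^2)$ lie in $[m/2,2m]$. By (1), this gives $\omega/2\le\hat\omega\le2\omega$ and $|\hat\theta-\theta|\le2\omega$. In particular, $|\hat\theta|\le3R$.

The responses $A$ and $Y-tA$ with $|t|\le12R$ are admissible. Indeed, they satisfy $m/(2R)\le V(y)\le CnR^3$ and $\|\hat b\|\le\|y\|/s_{\min}(W)\le CR^2n^{7/2}$.

By Theorem 2 and (9), a call on such a response has relative error at most $C\ell^3/(m\varepsilon)\le1/100$ in the first $T$ rounds. In the last two rounds, it has relative error at most $\rho'=C\ell^2/(m\varepsilon)$. Each call uses fresh coins and fails with probability at most $(nR)^{-2}$. The total failure probability of the $4T+8$ calls is therefore at most $Cn^{-2}$.

**One round.** Suppose all four calls have relative error at most $\rho\le1/100$. Let $\Delta^2=\hat\omega^2+(t-\hat\theta)^2$ and $V_\pm=V(Y-(t\pm h)A)$. Then $|h/\Delta-1|\le2\rho$, and (1) gives
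$$V_+-V_-=4Hh(t-\hat\theta),\qquad V_++V_-=2H(\Delta^2+h^2).$$
So the updated value $t'$ satisfies
$$|t'-\hat\theta|\le\frac\rho{1-\rho}\Big(|t-\hat\theta|+\frac{\Delta^2+h^2}{2h}\Big)\le3\rho\Delta\le3\rho\big(\hat\omega+|t-\hat\theta|\big).\tag{10}$$

**All rounds.** By induction, after $j$ rounds we have $|t-\hat\theta|\le\hat\omega/3+4^{-j}|\hat\theta|\le4R$. Then $h\le5R$, so all queries in the next round lie in $[-12R,12R]$, as the induction requires.

After $T$ rounds, $|t-\hat\theta|\le2\omega$. By (10), after each of the last two rounds, $|t-\hat\theta|\le12\rho'\omega$. In the last round we therefore have $\Delta=\hat\omega(1+O(\rho'))$, and so $\tilde\omega=\hat\omega(1+O(\rho'))$.

Finally, given $(A,W)$, the error $\hat\theta-\theta$ is centered Gaussian with variance $\sigma^2/H$, and $H\ge m\tau^2/2$ on the good event. This gives the second bound. The total failure probability is $Cn^{-2}\le1/n$. The proof for $L_k^*$ is the same. ∎

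### B.5 Proof of Theorem 4

An estimator can ignore extra records, so we may assume $m\ge0$. Let $(A_i,W_i)\sim N(0,I)$ and $\sigma=1$, so that $\omega=1$. Take $\theta\in\{0,3\alpha\}$, and draw $\nu\sim N(0,d^4I)$. As $d\to\infty$, we have $\|\nu\|\le2d^{5/2}$ with probability $1-o(1)$, and then $d^{-6}I\preceq\Sigma\preceq d^6I$.

Given $(A,W)$, the mixture law of $Y$ is $N(\theta A,\Omega^{-1})$, where $\Omega=(I+d^4WW^\top)^{-1}$. We condition on the event $s_{\min}(W)\ge1/d$, which has probability $1-o(1)$ by Lemma 2(b). On this event,
$$\Omega P=P,\qquad\Omega-P\succeq0,\qquad\operatorname{tr}(\Omega-P)\le1/d .$$

Define three conditional laws of $Y$:
$$Q_0=N(0,\Omega^{-1}),\qquad Q'=N(3\alpha PA,\Omega^{-1}),\qquad Q_1=N(3\alpha A,\Omega^{-1}).$$
By Lemma 2(d), the total variation distance between $Q'$ and $Q_1$ is at most $\frac32\alpha\sqrt{A^\top(\Omega-P)A}$. Its average over $A$ is $o(1)$. For large $d$, accuracy therefore implies
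$$\Pr_{Q_0}(|\tilde\theta|\le\alpha)\ge0.85,\qquad\Pr_{Q'}(|\tilde\theta|\le\alpha)\le0.15,\tag{11}$$
where the probabilities also average over $(A,W)$.

**The sampling term.** The distance between $Q_0$ and $Q'$ is at most $\frac32\alpha\|PA\|$, whose average is at most $\frac32\alpha\sqrt m$. Thus (11) forces $m\ge c/\alpha^2$.

**The privacy term.** Pass from $Q_0$ to $Q'$ by shifting one coordinate of the mean at a time. Step $i$ preserves the joint law of the other coordinates. Given those coordinates, it shifts a Gaussian of variance $1/\Omega_{ii}$ by $3\alpha(PA)_i$. We can therefore couple the two laws in step $i$ so that only $Y_i$ can change, and it changes with probability at most $\frac32\alpha|(PA)_i|\sqrt{\Omega_{ii}}$.

Compose these couplings. By Cauchy–Schwarz, the expected number of changed records is at most
$$\tfrac32\alpha\,\mathbb E\big[\|PA\|\sqrt{\operatorname{tr}\Omega}\,\big]\le\tfrac32\alpha\sqrt{m(m+1)}\le3\alpha m .$$
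Suppose $m\le1/(30\alpha\varepsilon)$. By Markov's inequality, at most $1/\varepsilon$ records change with probability at least $0.9$. Then (2) and (11) give $0.85\le0.1+e\,(0.15+0.1)<0.8$, a contradiction. ∎

### B.6 Proof of Theorem 5

Suppose such an estimator exists. For small $\alpha_0$, Theorem 4 gives $m\ge1/\varepsilon$. Together with the assumed upper bound on $m$, this yields $d^\kappa\le m\le d^2$. Put
$$p=d+2,\qquad\mu=n-p=m-2,\qquad k=\lfloor1/\varepsilon\rfloor .$$

**Parameters.** If $\mu\ge p$, take $(N,r)=(n,p)$. Otherwise take $(N,r)=(2\mu,\mu)$. In both cases, $r\le N/2$ and $k\le m\le N\le2m$.

In the first case, $m\le d^{-\kappa}(d/\varepsilon)^{2/3}$ gives $kr\ge cN^{3/2}d^{3\kappa/2}$. In the second, $m\le d^{-\kappa}/\varepsilon^2$ gives $kr\ge cN^{3/2}d^{\kappa/2}$. Since $N\le2d^2$, both imply $kr\ge N^{3/2+\kappa/5}$ for large $d$. Moreover, $n$ is polynomial in $N$. Fix $\kappa_2$ so that $nN^{-\kappa_2}\to0$.

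**The test.** On input $E\subset\mathbb R^N$, proceed as follows.

1. If $\mu\ge p$, set $E'=E$. Otherwise, multiply a uniform orthonormal basis of $E^\perp$ by $S_0^{1/2}$, where $S_0\sim\mathcal W_\mu(N)$. Append $n-N$ standard Gaussian rows, and let $E'\subset\mathbb R^n$ be the orthogonal complement of the column span. In both cases, $\dim E'=p$.
2. Set $Z=US^{1/2}$, where $U$ is a uniform orthonormal basis of $E'$ and $S\sim\mathcal W_p(n)$.
3. Set $Z'=\sqrt{1-s^2}\,Z+sG'$, where $s^2=1/(p+1)$ and $G'$ is standard Gaussian.
4. Read the rows of $Z'$ as records $(Y_i,A_i,W_i)$, run the estimator, and accept if $|\tilde\theta|\le\alpha_0$.

**Uniform subspaces.** By Lemma 4(a), $E'$ is uniform and $Z'$ is standard Gaussian. Thus $\theta=0$ and $\omega=1$, and the test accepts with probability at least $1-1/n$.

**Planted subspaces.** Let $E$ be uniform among the subspaces containing $\zeta$. Pad $\zeta$ with zeros to obtain $\bar\zeta\in\mathbb R^n$, so that $\bar\zeta\in E'$. Let $U_1$ be a uniform orthonormal basis of $E'\cap\bar\zeta^\perp$.

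We may write $U=[\bar\zeta,U_1]O_1$, with $O_1$ an independent uniform orthogonal matrix. Then $O_1S^{1/2}=(O_1SO_1^\top)^{1/2}O_1$, and $O_1SO_1^\top$ is Wishart and independent of $O_1$. Hence $O_1S^{1/2}$ has the law of $FO$, where $F$ is the matrix in Lemma 4(b) and $O$ is an independent uniform orthogonal matrix. In law, therefore,
$$Z=[\lambda\bar\zeta,\ G]\,O,\qquad G=\bar\zeta g^\top+U_1S_1^{1/2},$$
where $\lambda^2\sim\chi^2_{m-1}$, $g\sim N(0,I_{p-1})$, $S_1\sim\mathcal W_{p-1}(n)$, $U_1$ and $O$ are independent.

Define an *ideal experiment* by instead drawing $S_1\sim\mathcal W_{p-1}(n-1)$ and, if it is used, $S_0\sim\mathcal W_\mu(N-1)$. In this experiment, Lemma 4(a) applied inside $\zeta^\perp$ shows that the columns built in step 1 are independent standard Gaussian vectors in $\bar\zeta^\perp$. So $U_1$ is a uniform frame in $\bar\zeta^\perp$, as it also is when $E'=E$. Applying Lemma 4(a) inside $\bar\zeta^\perp$ then shows that $G$ is standard Gaussian.

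By Lemma 4(c), the density of the actual experiment with respect to the ideal one has second moment at most $2n/(m-1)$. By Cauchy–Schwarz, every event $\mathcal E$ satisfies
$$\Pr_{\rm actual}(\mathcal E)\le\Big(\frac{2n}{m-1}\Pr_{\rm ideal}(\mathcal E)\Big)^{1/2}.\tag{12}$$

**A nearby Gaussian sample.** Let $v=O^\top e_1$, which is uniform on the sphere in both experiments. Define
$$Z^0=\sqrt{1-s^2}\,[0,\ G]\,O+sG',\qquad\text{so that}\qquad Z'=Z^0+\sqrt{1-s^2}\,\lambda\bar\zeta v^\top .$$
In the ideal experiment and given $v$, the rows of $Z^0$ are independent with law $N(0,I-(1-s^2)vv^\top)$. This covariance is allowed, and its inverse is $I+p\,vv^\top$. With $(a_1,a_2)=\sqrt p\,(v_1,v_2)$, its parameters are
$$\theta_v=-\frac{a_1a_2}{1+a_1^2},\qquad\omega_v=\frac{\sqrt{1+a_1^2+a_2^2}}{1+a_1^2}.$$

Call $v$ *good* if $|\theta_v|>\alpha_0(1+\omega_v)$. The pair $(a_1,a_2)$ converges in law to $N(0,I_2)$. So, for a sufficiently small universal $\alpha_0$ and large $d$, the vector $v$ is good with probability at least $0.95$.

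For good $v$, an accurate output on $Z^0$ has $|\tilde\theta|>\alpha_0$. The event that $v$ is good and $|\tilde\theta(Z^0)|\le\alpha_0$ thus has ideal probability at most $1/n$. By (12), its actual probability is at most $\sqrt{2/(m-1)}=o(1)$.

**Applying privacy.** Write $\bar\zeta=\zeta'+\zeta''$, where $\zeta'$ is $k$-sparse and $\|\zeta''\|\le N^{-\kappa_2}$. Apply Lemma 2(d) to the noise $sG'$. Removing $\zeta''$ changes the law of $Z'$ by at most
$$\frac{\mathbb E\lambda\,\|\zeta''\|}{2s}\le nN^{-\kappa_2}=o(1)$$
in total variation. The resulting dataset differs from $Z^0$ in at most $k\le1/\varepsilon$ rows. Apply (2) conditionally on all randomness outside the estimator. The acceptance probability is then at most
$$0.05+o(1)+e\,\big(o(1)+0.01\big)<0.1$$
for large $d$, uniformly in $\zeta$. This contradicts Conjecture 1. ∎
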